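# Lower Bounds for the Linear-Logic Analysis of Single-Headed Constraint Handling Rules with Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betz and Frühwirth gave Constraint Handling Rules with Disjunction (CHR$^\vee$) a semantics in intuitionistic linear logic, and proposed it as a means of deciding program properties and comparing programs. The semantics is complete up to an entailment relation between configurations.

We show that this qualification can turn decidable questions into undecidable ones. Call a program *plain* if every rule head is one atom with distinct variables, and there are no guards, built-in constraints, constants or function symbols. For plain programs with bodies and targets in disjunctive normal form, operational reachability is in PSPACE at every arity. Provability in the linear-logic semantics is 2EXPTIME-complete at arity zero, decidable but hard for double-Ackermannian time at arity one, and undecidable at arity two. The same three bounds hold for logical equivalence of programs.

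Provability is already undecidable for the embedding of one fixed Horn program in which no unification ever fails.

**Keywords:** Constraint Handling Rules, Linear Logic, Undecidability, Complexity

## 1. Introduction

One reason to give a programming language a logical semantics is that questions about programs can then be handed to a theorem prover. The benefit depends on how much harder the logical questions are than the operational ones they replace.

*Constraint Handling Rules* (CHR) [Frühwirth 2009] rewrites multisets of constraints by committed choice. Its extension *CHR$^\vee$* [Abdennadher and Schütz 1998] allows disjunction in rule bodies. A computation then rewrites a *configuration*, that is, a collection of alternative states. A Horn program is embedded by writing one rule per predicate, with one disjunct per clause.

The *linear-logic semantics* of Betz and Frühwirth [2010] reads conjunction as $\otimes$ and disjunction as $\oplus$. A configuration is a logical consequence of a state exactly if it is entailed by some configuration reachable from that state. On this basis, they derive safety properties from unprovability and compare programs by logical equivalence. They name automated proof search as a next step.

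With multi-headed rules, this kind of provability is known to be undecidable [Lincoln et al. 1992; Kanovich 1995]. With function symbols, the language itself is Turing complete. This leaves single-headed programs without function symbols as a natural class for automation, and operational decidability results are known there for pure CHR [Gabbrielli et al. 2010].

In this article, we show that the semantics is undecidable even on a small part of this class, the *plain* programs. In a plain program, the fate of an atom never depends on its arguments or on other atoms. Nevertheless, a finite target configuration can force the atoms to cooperate in a proof. Entailment allows unboundedly many branches to end in the same target state, and these branches can serve as tests.

Our bounds for plain programs are as follows. Two programs are $\mathcal C$-equivalent if they reach the same configurations from every state.

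| Maximal arity | Reachability and $\mathcal C$-equivalence | Provability and logical equivalence |
|---|---|---|
| 0 | in PSPACE | 2EXPTIME-complete |
| 1 | in PSPACE | decidable, $\mathbf F_{\omega\cdot2}$-hard |
| 2 or more | in PSPACE | $\Sigma^0_1$-complete, even for Horn programs |

Here $\mathbf F_{\omega\cdot 2}$ is double-Ackermannian time, so the problems at arity one are not primitive recursive. We give no matching upper bound for them. The lower bounds at arities zero and one use several rules per predicate.

We proceed as follows. Sect. 2 defines plain programs and restates provability as a game. Sect. 3 treats the operational problems. Sect. 4 proves undecidability, and Sect. 5 covers the lower arities. Sect. 6 draws the consequences for program analysis. Sect. 7 discusses related work, and Sect. 8 concludes.

## 2. Plain Programs

This section specialises the operational and the logical semantics of Betz and Frühwirth [2010] to our fragment. Section numbers of that article refer to its arXiv version.

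### 2.1 Syntax and Operational Semantics

An *atom* is a user-defined predicate applied to variables. A *goal* is a finite multiset of atoms, written with $\wedge$. The empty goal is $\top$.

**Definition 2.1 (Plain Program).** A *plain program* is a finite set of rules
$$p(\bar x)\Leftrightarrow B_1\vee\dots\vee B_k\qquad(k\ge1),$$
where $\bar x$ consists of distinct variables and the $B_i$ are goals. Variables of the body outside $\bar x$ are *local* to the rule. The program is *Horn* if each predicate has exactly one rule.

Every problem instance fixes a finite set $\mathbb V$ of *global* variables. All other variables are *local*, and we identify a goal $G$ with the state $\langle G;\mathbb V\rangle$. A *configuration* is a non-empty finite multiset of goals, its *members*, written with $\vee$. Each member is taken up to renaming of its local variables. Inputs always list bodies and configurations in this form.

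**Definition 2.2 (Transition).** *Unfolding* the atom $p(\bar z)$ in $C\wedge p(\bar z)$ with the rule above produces the $k$ *children* $C\wedge B_i[\bar x/\bar z]$, where the local variables of the rule are chosen fresh. A transition $\mapsto$ replaces one member of a configuration by the children of one unfolding.

*Reachability* asks whether $G\mapsto^*\bar T$, given a program $\mathbb P$, a goal $G$ and a configuration $\bar T$. A *data-sufficient answer* of $G$ is a reachable configuration whose members are all $\top$.

Two programs over the same predicates are *$\mathcal C$-equivalent* if they reach the same configurations from every goal. They are *$\mathcal S$-equivalent* if they give every goal the same data-sufficient answers.

### 2.2 The Linear-Logic Semantics

Let $G^\otimes$ be the tensor product of the atoms of $G$, with $\top^\otimes=\mathbf 1$. The reading $G^L$ is $G^\otimes$ with its local variables existentially quantified. A configuration is read as the $\oplus$-sum of the readings of its members. A rule with local variables $\bar y$ is read as
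$$!\,\forall\bar x\,\bigl(p(\bar x)\multimap\exists\bar y\,(B_1^\otimes\oplus\dots\oplus B_k^\otimes)\bigr),$$
and $\mathbb P^L$ collects the readings of the rules.

We write $G\vdash_{\mathbb P}\bar T$ if $\mathbb P^L,CT^L\vdash\forall(G^L\multimap\bar T^L)$ is derivable in intuitionistic linear logic, where $CT^L$ encodes syntactic equality. *Provability* is the problem of deciding this relation. Two programs are *logically equivalent* if $\bigotimes\mathbb P_1^L$ and $\bigotimes\mathbb P_2^L$ imply each other under $CT^L$.

A goal $G$ is an *instance* of $T$ if $G=T\theta$ as multisets, for a substitution $\theta$ that fixes $\mathbb V$. For our goals, this is state entailment [Betz and Frühwirth 2010, Sect. 4.4]. The soundness and completeness theorem of their Sect. 5.3 therefore takes the following form.

**Theorem 2.3 (Betz and Frühwirth).** *For a plain program $\mathbb P$, we have $G\vdash_{\mathbb P}\bar T$ if and only if $G\mapsto^*\bar U$ for some $\bar U$ in which every member is an instance of a member of $\bar T$.*

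### 2.3 Provability as a Game

Fix $\mathbb P$ and $\bar T$, and call the members of $\bar T$ *targets*. We imagine a prover who chooses unfoldings and an opponent who chooses children.

**Definition 2.4 (Winning Goals).** $W$ is the least set of goals such that:

- (W1) every instance of a target is in $W$;
- (W2) if all children of some unfolding of $G$ are in $W$, then $G\in W$.

Members of a configuration are rewritten independently. Hence Theorem 2.3 says that $G\vdash_{\mathbb P}\bar T$ if and only if $G\in W$.

**Example 2.5.** Take the rules $a\Leftrightarrow a'\vee m$ and $b\Leftrightarrow b'\vee n$, with the targets $m\wedge b$, $a'\wedge n$ and $a'\wedge b'$. The prover wins from $a\wedge b$ by unfolding $a$ and then, in the child $a'\wedge b$, unfolding $b$. If she starts with $b$, the opponent chooses $n$ and then $m$. The targets thus impose an order on two independent rules.

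The *erasable* predicates form the least set that contains $p$ whenever some rule for $p$ mentions only erasable predicates in its entire body. An atom is erasable if its predicate is. Let $N$ bound the number of atoms in each target.

**Lemma 2.6 (Erasure).**

1. *If $G\in W$ and $E$ consists of erasable atoms, then $G\wedge E\in W$.*
2. *Every goal in $W$ has at most $N$ non-erasable atoms.*

*Proof.* (1) It suffices to add one atom. We use induction on the stage at which its predicate becomes erasable. Unfold it with the witnessing rule. Each child is $G$ together with atoms of earlier stages, and so lies in $W$.

(2) Instances of targets satisfy the bound. Every rule for a non-erasable predicate has a disjunct with a non-erasable atom. So every unfolding has a child with at least as many non-erasable atoms as its parent, and (W2) preserves the bound. ∎

Both comparisons of programs can be made rule by rule.

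**Lemma 2.7 (Rule-Wise Comparison).** *Two plain programs are $\mathcal C$-equivalent if and only if, for every rule $p(\bar x)\Leftrightarrow\bar B$ of either program, $p(\bar x)\mapsto^*\bar B$ holds in the other, with $\mathbb V=\bar x$. The same holds for logical equivalence, with $\vdash$ in place of $\mapsto^*$.*

*Proof.* The first condition is clearly necessary. It is sufficient because the derivation stays valid after substituting for $\bar x$ and adding a context, so it simulates every application of the rule.

For the second claim, note that all rule readings are banged. By weakening, contraction and promotion, one program implies the other exactly if it implies each of the other's rules. ∎

## 3. Deciding the Operational Semantics

Here we establish the operational bounds against which the logical semantics will be measured.

**Theorem 3.1 (Operational Upper Bounds).** *For plain programs of arbitrary arity, reachability and $\mathcal C$-equivalence are in PSPACE. For plain Horn programs, $\mathcal S$-equivalence is decidable.*

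*Proof.* Let $\bar T$ have $k$ members and $n$ atoms in total. A derivation $G\mapsto^*\bar T$ is a tree of unfoldings with $k$ leaves. Every unfolding has at least one child, so fewer than $k$ nodes branch.

Call an atom *silent* if it can be rewritten to $\top$ by rules with a single disjunct. This depends only on its predicate. The silent predicates are computed like the nullable symbols of a grammar.

Call an atom occurrence at a node *needed* if, in the subtree of that node, it or an atom derived from it appears in a leaf or is unfolded at a branching node. Each such leaf atom or unfolded atom has exactly one ancestor occurrence at the node. So at most $n+k$ occurrences are needed there. An occurrence that is not needed is silent, as we see by following it along any path to a leaf.

Delete all occurrences that are not needed, and omit the steps that unfold them, none of which branches. The leaves are unchanged, and every node now has at most $n+k$ atoms. The root is $G$ without some silent atoms. Each step is an unfolding followed by deletions of silent atoms. Conversely, every tree of this kind yields a derivation, since a silent atom can be removed from a member without any other effect.

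A nondeterministic machine can therefore guess the steps while storing at most $k$ goals of polynomial size. As NPSPACE equals PSPACE, reachability is in PSPACE. Lemma 2.7 gives the bound for $\mathcal C$-equivalence.

Now let the program be Horn. By Lemma 2.6 with the single target $\top$, a goal has a data-sufficient answer exactly if all its atoms are erasable. Define a weight $w$ on erasable predicates by recursion on their stage: $w(p)=\sum_i w(B_i)$, where the weight of a goal is the product of the weights of its atoms. Unfolding preserves the sum of the weights of the members. So the answer of $G$ consists of $w(G)$ copies of $\top$. Two programs are thus $\mathcal S$-equivalent exactly if they have the same erasable predicates with the same weights. ∎

## 4. Undecidability for Binary Predicates

We now encode queue machines into plain Horn programs. Throughout the section, $\mathbb V=\emptyset$.

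### 4.1 Definition of the Encoding

A *queue machine* $M$ has a finite set $Q$ of states, a halting state $h\in Q$, a finite alphabet $A$, and a function $\delta:(Q\setminus\{h\})\times A\to Q\times A^*$. If $\delta(q,a)=(q',w)$, it moves from $(q,au)$ to $(q',uw)$. It *accepts* $(q,u)$ if it reaches $h$ from there.

Such machines simulate Turing machines by rotating the tape through the queue (cf. [Shepherdson and Sturgis 1963]). Hence there is a fixed $M$ whose set of accepted pairs is $\Sigma^0_1$-complete.

A word $u=a_1\cdots a_n$ is represented by a chain over distinct variables:
$$K_u(x_0,x_n)=\mathit{cell}_{a_1}(x_0,x_1)\wedge\dots\wedge\mathit{cell}_{a_n}(x_{n-1},x_n).$$
For the empty word, the chain is $\top$ and its two ends are the same variable.

**Definition 4.1 ($\mathbb P_M$, $\bar T_M$).** For $a\in A$, $q\ne h$ and $\delta(q,a)=(q',w)$, the program $\mathbb P_M$ has the rules
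$$
\begin{array}{lrcl}
(r_1)&\mathit{done}(x)&\Leftrightarrow&\mathit{next}(x)\ \vee\ \mathit{no}_1(x)\\
(r_2)&\mathit{cell}_a(x,y)&\Leftrightarrow&\mathit{head}_a(y)\ \vee\ \mathit{no}_2(x)\\
(r_3)&\mathit{ready}_q(z)&\Leftrightarrow&\bigvee_{b\in A}\mathit{wait}_{q,b}(z)\ \vee\ \mathit{no}_3\\
(r_4)&\mathit{head}_a(x)&\Leftrightarrow&\mathit{done}(x)\ \vee\ \mathit{no}_4\\
(r_5)&\mathit{wait}_{q,a}(z)&\Leftrightarrow&\bigl(K_w(z,z')\wedge\mathit{ready}_{q'}(z')\bigr)\ \vee\ \mathit{no}_5
\end{array}
$$
Each of $\mathit{next}$, $\mathit{ready}_h$ and $\mathit{no}_1,\dots,\mathit{no}_5$ has one rule, with body $\top$. For $q\neq h$ and $a,b\in A$, the members of $\bar T_M$ are
$$
\begin{array}{ll}
(t_0)&\mathit{ready}_h(z)\\
(t_1)&\mathit{no}_1(x)\wedge\mathit{cell}_a(x,y)\wedge\mathit{ready}_q(z)\\
(t_2)&\mathit{no}_2(x)\wedge\mathit{next}(x)\wedge\mathit{ready}_q(z)\\
(t_3)&\mathit{no}_3\wedge\mathit{head}_a(x)\\
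(t_4)&\mathit{no}_4\wedge\mathit{wait}_{q,a}(z)\\
(t_5)&\mathit{no}_5\wedge\mathit{done}(x)\\
(t_6)&\mathit{wait}_{q,b}(z)\wedge\mathit{head}_a(x)\qquad\text{for }b\ne a.
\end{array}
$$

The program is plain and Horn, and only the predicates $\mathit{cell}_a$ are binary. We call the last disjunct of $r_i$ the *refusal* of the unfolded atom. The target $t_i$ describes when a refusal loses for the opponent.

The difficulty is that a refusal stays in the goal. The prover could unfold an atom too early, keep the refusal, and wait for the rest of $t_i$ to appear. To prevent this, each $t_i$ also asks for the atom that is to be unfolded in the following step. An early unfolding then destroys the prover's means of forcing the step before it.

**Definition 4.2 (Snapshot).** A *snapshot* is a goal $F(x)\wedge K_u(x,z)\wedge C(z)$ whose *front* $F$ and *control* $C$ are given by a row of the following table.

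| Phase | Front | Control | Pair represented |
|---|---|---|---|
| 1 | $\mathit{done}$ | $\mathit{ready}_q$ | $(q,u)$ |
| 2 | $\mathit{next}$ | $\mathit{ready}_q$ | $(q,u)$ |
| 3 | $\mathit{head}_a$ | $\mathit{ready}_q$ | $(q,au)$ |
| 4 | $\mathit{head}_a$ | $\mathit{wait}_{q,a}$ | $(q,au)$ |
| 5 | $\mathit{done}$ | $\mathit{wait}_{q,a}$ | $(q,au)$ |

We write $G_{q,u}$ for the phase-1 snapshot of $(q,u)$.

### 4.2 From Computations to Proofs

**Lemma 4.3.** *If $M$ accepts $(q,u)$, then $G_{q,u}\in W$.*

*Proof.* The predicates $\mathit{next}$ and $\mathit{no}_i$ are erasable. So, in turn, are $\mathit{done}$, $\mathit{head}_a$ and $\mathit{cell}_a$. By Lemma 2.6, we may ignore surplus atoms of these kinds.

We use induction on the length of the accepting run. If $q=h$, target $t_0$ applies. Otherwise $u=av$ for some letter $a$. Let $\delta(q,a)=(q',w)$. The prover makes five unfoldings.

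1. She unfolds the front by $r_1$. The refusal child wins by $t_1$. The other child is in phase 2.
2. She unfolds the first cell by $r_2$. The refusal child wins by $t_2$. The other child is in phase 3, with a surplus atom $\mathit{next}(x)$.
3. She unfolds the control by $r_3$. The refusal child wins by $t_3$, and the children with $b\ne a$ win by $t_6$. The remaining child is in phase 4.
4. She unfolds the front by $r_4$. The refusal child wins by $t_4$. The other child is in phase 5.
5. She unfolds the control by $r_5$. The refusal child wins by $t_5$. The other child is $G_{q',vw}$, which wins by the induction hypothesis. ∎

### 4.3 From Proofs to Computations

For the converse, we give the opponent an invariant that he can maintain against every order of unfoldings.

**Lemma 4.4.** *If $M$ does not accept $(q_0,u_0)$, then $G_{q_0,u_0}\notin W$.*

*Proof.* Consider the snapshots of pairs reachable from $(q_0,u_0)$. None of them contains $\mathit{ready}_h$. A *damaged snapshot* arises from one of them by any number, possibly zero, of the following changes:

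- deleting an atom;
- replacing an atom by its refusal, if it has one;
- adding an atom $\mathit{next}(v)$, where $v$ does not occur in the underlying snapshot.

Atoms of the snapshot that are neither deleted nor replaced are *intact*. A damaged snapshot is *safe* if none of its submultisets is an instance of a target. We first note a sufficient condition.

> (∗) A damaged snapshot is safe if its front and control are intact and, in phase 2, its first cell is intact too.

Indeed, the only refusals in such a goal are atoms $\mathit{no}_2(y)$ that replace cells. This excludes $t_1,t_3,t_4$ and $t_5$. Target $t_0$ is excluded because $h$ is unreachable. Target $t_6$ is excluded because $\mathit{head}$ and $\mathit{wait}$ occur together only in phase 4, where their letters agree. An instance of $t_2$ needs both $\mathit{no}_2(y)$ and $\mathit{next}(y)$. As $y$ occurs in the snapshot, $\mathit{next}(y)$ would be the front in phase 2. Then $\mathit{no}_2(y)$ would replace the first cell, which is intact. This proves (∗).

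By (∗), $G_{q_0,u_0}$ is safe. We show that every unfolding of a safe goal $G$ has a safe child. No safe goal is an instance of a target, so induction on the definition of $W$ then shows that no safe goal is in $W$.

If the unfolded atom is a $\mathit{next}$ atom or a refusal, it is deleted, and the only child is safe. Otherwise it is an intact atom, unfolded by some $r_i$. The refusal child is again a damaged snapshot. If it is safe, we are done.

So suppose that it contains an instance of a target. Since $G$ is safe, this instance uses the new refusal. It is therefore an instance of $t_i$ whose other atoms lie in $G$. Recall that $\mathit{done}$ and $\mathit{head}$ occur in $G$ only as an intact front, and $\mathit{ready}$ and $\mathit{wait}$ only as an intact control.

- **Case $i=1$.** The unfolded atom is $\mathit{done}(x)$, and $G$ contains some $\mathit{cell}_a(x,y)$ and a $\mathit{ready}$ atom. So the phase is 1, and the first cell and the control are intact. Choose $\mathit{next}(x)$. The child is a damaged snapshot in phase 2.

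- **Case $i=2$.** The unfolded atom is $\mathit{cell}_a(x,y)$, and $G$ contains $\mathit{next}(x)$ and a $\mathit{ready}$ atom. Since $x$ occurs in the snapshot, $\mathit{next}(x)$ is its front. So the phase is 2 and the unfolded cell is the first one. Choose $\mathit{head}_a(y)$. The child is a damaged snapshot in phase 3. The new snapshot does not contain $x$, so $\mathit{next}(x)$ now counts as an added atom.

- **Case $i=3$.** The unfolded atom is $\mathit{ready}_q(z)$, and $G$ contains some $\mathit{head}_a(x)$. So the phase is 3. Choose $\mathit{wait}_{q,a}(z)$. The child is a damaged snapshot in phase 4.

- **Case $i=4$.** The unfolded atom is $\mathit{head}_a(x)$, and $G$ contains a $\mathit{wait}$ atom. So the phase is 4. Choose $\mathit{done}(x)$. The child is a damaged snapshot in phase 5.

- **Case $i=5$.** The unfolded atom is $\mathit{wait}_{q,a}(z)$, and $G$ contains a $\mathit{done}$ atom. So the phase is 5, and the snapshot represents a pair $(q,au)$. Choose the first disjunct, with new variables that occur neither in $G$ nor in the snapshot. The child is a damaged phase-1 snapshot of the successor $(q',uw)$, which is again reachable.

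In the first four cases, the represented pair does not change. In every case, the chosen child has an intact front and an intact control, and in case 1 its first cell is intact. By (∗), it is safe. ∎

**Theorem 4.5 (Undecidability).** *There are a fixed plain Horn program $\mathbb P$ of maximal arity two and a fixed configuration $\bar T$, with at most three atoms per member, such that $\{G\mid G\vdash_{\mathbb P}\bar T\}$ is $\Sigma^0_1$-complete.*

*Proof.* Provability is recursively enumerable. By Lemmas 4.3 and 4.4, $G_{q,u}\vdash_{\mathbb P_M}\bar T_M$ holds exactly if $M$ accepts $(q,u)$. Choose $M$ with a $\Sigma^0_1$-complete set of accepted pairs. ∎

## 5. Predicates of Arity Zero and One

In this section, we show that arity two is the exact threshold of undecidability for plain programs, and we bound the complexity below it. Both lower bounds come from one construction.

### 5.1 Eliminating a Second Head

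**Definition 5.1 (Bag Machine).** A *bag machine of arity one* has finite disjoint sets of unary *control* and *bag* predicates, with a final control predicate $f$. A *position* is a goal $q(x)\wedge E$, where $q$ is a control predicate and $E$ consists of bag atoms. There are finitely many instructions, of two kinds:

1. plain rules $q(x)\Leftrightarrow B_1\vee\dots\vee B_k$, where $q$ is a control predicate and each $B_i$ is a position;
2. two-headed rules $q(x)\wedge c(y)\Leftrightarrow q'(y)$, where $q,q'$ are control predicates and $c$ is a bag predicate.

In the second kind, $x$ and $y$ may be the same variable, in which case the two arguments must agree. Otherwise the arguments are arbitrary. A machine of *arity zero* is defined by omitting all arguments.

The *accepting* positions form the least set that contains every position with control $f$, and every position at which some application of an instruction has only accepting successors.

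Acceptance is monotone: adding bag atoms to an accepting position leaves it accepting.

**Lemma 5.2 (Head Elimination).** *From a bag machine, one can compute in polynomial time a plain program $\mathbb P$ of the same maximal arity and a configuration $\bar T$ such that a position $G$ is accepting if and only if $G\vdash_{\mathbb P}\bar T$, with $\mathbb V=\emptyset$.*

*Proof.* For each instruction $\iota$ of the second kind, introduce predicates $u_\iota$ and $\alpha_\iota$. Introduce also nullary predicates $\beta$ and $\gamma$. The rules are
$$
\begin{array}{rcll}
c(y)&\Leftrightarrow&\top&\text{for each bag predicate }c,\\
q(x)&\Leftrightarrow&\top\vee\beta&\text{for each control predicate }q,\\
q(x)&\Leftrightarrow&B_1\vee\dots\vee B_k\vee\gamma&\text{for each instruction of the first kind},\\
c(y)&\Leftrightarrow&u_\iota(y)\vee\alpha_\iota(y)&\text{for each }\iota=\bigl(q(x)\wedge c(y)\Leftrightarrow q'(y)\bigr),\\
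u_\iota(y)&\Leftrightarrow&q'(y)\vee\gamma&\text{for the same }\iota.
\end{array}
$$
The targets are $f(x)$, $\gamma$, and, for each $\iota$, the goals $\alpha_\iota(y)\wedge q(x)$ and $\beta\wedge u_\iota(y)$. Here $q$, $x$ and $y$ are as in $\iota$.

We call $\alpha_\iota$, $\beta$ and $\gamma$ *markers*. They have no rules and each target has at most one, so a goal in $W$ has at most one marker. Every rule except $c(y)\Leftrightarrow\top$ has a marker among its disjuncts. A winning goal that already has a marker can therefore be won only by erasing bag atoms. This gives:

> (†) If a goal in $W$ contains a marker, then its non-bag atoms form an instance of a target.

*Accepting positions are winning.* We use induction on acceptance. If the control is $f$, erase the bag. An instruction of the first kind is simulated by its rule. An instruction $\iota$ of the second kind is simulated by three unfoldings, whose marker-free children are
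$$u_\iota(y)\wedge q(x)\wedge E,\qquad u_\iota(y)\wedge E,\qquad q'(y)\wedge E.$$
Each marker child produced in these simulations becomes an instance of a target once the bag is erased.

*Winning positions are accepting.* We prove three statements about $G\in W$ by simultaneous induction on the definition of $W$. In them, $E$ consists of bag atoms and $q'$ is the new control of $\iota$.

- (A) If $G=q(x)\wedge E$, then $G$ is accepting.
- (B) If $G=u_\iota(y)\wedge q(x)\wedge E$, then $q'(y)\wedge E$ is accepting.
- (C) If $G=u_\iota(y)\wedge E$, then $q'(y)\wedge E$ is accepting.

The only instances of targets among these goals have the form $f(x)$, and they are accepting. If $G$ is won by erasing a bag atom, the induction hypothesis and monotonicity apply. Every other unfolding has a marker child, which must satisfy (†).

In (A), this excludes the rule $q(x)\Leftrightarrow\top\vee\beta$. If the unfolding comes from an instruction of the first kind, all successors are accepting by (A). If it uses $c(y)\Leftrightarrow u_\iota(y)\vee\alpha_\iota(y)$, then (†) says that $\iota$ applies to the control and this bag atom. Its successor is accepting by (B).

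In (B), condition (†) leaves only $q(x)\Leftrightarrow\top\vee\beta$, and (C) applies to the other child. In (C), it leaves only the rule for $u_\iota$, and (A) applies to the other child. ∎

### 5.2 Arity Zero

An *alternating vector addition system with states* acts on pairs $(q,v)$ with $v\in\mathbb N^d$. A unary rule changes the state and adds an integer vector, provided that the result is non-negative. A fork rule passes $v$ to two states. Courtois and Schmitz [2014] proved that it is 2EXPTIME-complete to decide whether $(q_0,0)$ is the root of a finite tree of such steps whose leaves all have a given state $f$.

**Theorem 5.3.** *Provability for plain programs of arity zero is 2EXPTIME-complete.*

*Proof.* For hardness, we simulate such a system by a bag machine and apply Lemma 5.2. A fork is an instruction of the first kind. A bag predicate $c_{j,e}$ stands for $2^e$ units of counter $j$, where $e$ is at most the bit length of the updates. At every state of the system, short instruction sequences allow one $c_{j,e+1}$ to be exchanged for two $c_{j,e}$, and conversely. A unary rule removes the binary digits of its negative entries one by one, and then adds those of its positive entries.

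The upper bound follows the method of Rackoff [1978], which Courtois and Schmitz also use for trees. Assume $N\ge1$. By Lemma 2.6, a winning goal is a pair $(\kappa,v)$, where $\kappa$ is a multiset of at most $N$ non-erasable atoms and $v\in\mathbb N^d$ counts the erasable ones. The number $K$ of possible $\kappa$ is at most exponential in the input size.

For $I\subseteq\{1,\dots,d\}$, the *$I$-game* records only $\kappa$ and the counters in $I$. The other erasable atoms are always available. An unfolding is allowed if all its children have at most $N$ non-erasable atoms. A pair $(\kappa,v)$ is won at once if some target $(\kappa,t)$ satisfies $t\le v$ on $I$. By Lemma 2.6, the winning pairs of the game with all counters are exactly $W$. Forgetting a counter preserves winning.

Put $h_0=K$ and $h_i=K(h_{i-1}+N)^i+h_{i-1}$. We claim that, for $|I|=i$, every winning pair has a winning tree of height at most $h_i$.

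Take a winning tree in which every subtree has minimal height. No pair repeats along a branch, which proves the claim for $i=0$. For $i>0$, cut each branch at the first node, if any, where some counter $j\in I$ is at least $h_{i-1}+N$. At most $K(h_{i-1}+N)^i$ nodes precede a cut or form an uncut branch.

The pair at a cut has a winning tree of height at most $h_{i-1}$ in the $(I\setminus\{j\})$-game. Each unfolding lowers counter $j$ by at most one. So this tree can be replayed in the $I$-game, and counter $j$ is still at least $N$ at its leaves. Attaching these trees proves the claim.

Since $h_i+N\le(h_{i-1}+N)^{i+2}$, we have $h_d\le(K+N)^{(d+2)!}$. An alternating machine can play for $h_d$ rounds with binary counters in exponential space. Alternating exponential space equals 2EXPTIME. ∎

### 5.3 Arity One

A marking of a *$\nu$-Petri net* is a finite multiset of vectors in $\mathbb N^d$. A transition, given by vectors $a_i,b_i\in\mathbb N^d$, selects distinct members $v_1\ge a_1,\dots,v_n\ge a_n$ and replaces each $v_i$ by $v_i-a_i+b_i$. It also adds a fixed list of new members.

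*Coverability* asks whether some marking reachable from a given one has distinct members that dominate given vectors $t_1,\dots,t_l$. Lazić and Schmitz [2016] proved this problem $\mathbf F_{\omega\cdot2}$-complete. Exponential-time reductions are admissible for that class, so we may write numbers in unary.

**Theorem 5.4.** *Provability for plain programs of maximal arity one is decidable and $\mathbf F_{\omega\cdot2}$-hard.*

*Proof. Hardness.* By Lemma 5.2, it suffices to simulate a $\nu$-Petri net by a bag machine. A member $v$ is represented by its own variable $y$, with $v(j)$ copies of $c_j(y)$ for each $j$ and one atom $\mathit{free}(y)$. A transition becomes the following loop from the initial control back to itself.

1. For $i=1,\dots,n$, remove some atom $\mathit{free}(y)$, which moves the control to $y$. For each $j$, remove $a_i(j)$ copies of $c_j(y)$ and then add $b_i(j)$ copies. Add $\mathit{busy}(y)$.
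2. Repeat $n$ times: remove some $\mathit{busy}(y)$ and add $\mathit{free}(y)$.
3. Add the new members, using local variables in an instruction of the first kind.

The $\mathit{free}$ atoms ensure that the selected members are distinct. The final test runs step 1 with $t_1,\dots,t_l$ in place of the $a_i$ and with $b_i=0$, and then enters $f$. No instruction branches, so the initial position is accepting exactly if coverability holds.

*Decidability.* We use a well-quasi-ordering argument in the style of Finkel and Schnoebelen [2001]. Write $G\le G'$ if $G'$ arises from $G$ by renaming local variables injectively and adding erasable atoms. By Lemma 2.6(1), $W$ is upward closed.

We claim that $\le$ is a well-quasi-order on $W$. By Lemma 2.6(2), every infinite sequence in $W$ has an infinite subsequence whose non-erasable parts coincide after renaming. Let $X$ consist of $\mathbb V$ and the variables of this common part. The erasable part of each goal is described by two objects:

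- a vector of fixed dimension, counting the nullary atoms and the atoms over $X$;
- a finite multiset of vectors, one for each remaining variable, counting the atoms on that variable.

By the lemmas of Dickson and Higman, some description embeds into a later one. This gives $G\le G'$ and proves the claim.

Hence $W$ is the upward closure ${\uparrow}F$ of a finite set $F\subseteq W$. As $W$ is recursively enumerable, we can enumerate its finite subsets $F$. Each satisfies ${\uparrow}F\subseteq W$, with equality exactly if ${\uparrow}F$ is closed under (W1) and (W2). Membership in ${\uparrow}F$ is decidable, so it remains to decide these two closure conditions.

For (W1), there are only finitely many instances of targets up to renaming.

For (W2), let $m$ bound the number of atoms in the goals of $F$. Suppose that $C\wedge p(\bar z)\notin{\uparrow}F$, although all its children $C\wedge B_1,\dots,C\wedge B_k$ under some rule lie in ${\uparrow}F$. For each child, fix an embedding of an element of $F$ that witnesses this. Let $C'$ consist of the atoms of $C$ used by at least one of these embeddings.

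Then $C'$ has at most $km$ atoms, and the other atoms of $C$ are erasable. So every $C'\wedge B_i$ is in ${\uparrow}F$, while $C'\wedge p(\bar z)$ is not. It therefore suffices to test each rule on goals with at most $km+1$ atoms, of which there are finitely many up to renaming. ∎

## 6. Application

We now turn to the uses of the semantics proposed by Betz and Frühwirth [2010, Sect. 6].

### 6.1 Comparing Programs

**Theorem 6.1 (Logical Equivalence).** *Logical equivalence of plain programs is 2EXPTIME-complete at arity zero, and decidable but $\mathbf F_{\omega\cdot2}$-hard at maximal arity one. At maximal arity two it is $\Sigma^0_1$-complete, even if both programs are Horn, one is fixed, and the other differs from it by one additional clause.*

*Proof.* The upper bounds follow from Lemma 2.7 and those for provability.

All our hardness results for provability have $\mathbb V=\emptyset$. Given such an instance $(\mathbb P,G,\bar T)$, take a new nullary predicate $s$ and put
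$$\mathbb P_1=\mathbb P\cup\{s\Leftrightarrow G\vee\bar T\},\qquad\mathbb P_2=\mathbb P\cup\{s\Leftrightarrow\bar T\}.$$
One unfolding shows $s\vdash_{\mathbb P_2}G\vee\bar T$. By Lemma 2.7, the programs are logically equivalent exactly if $s\vdash_{\mathbb P_1}\bar T$.

The goal $s$ is not an instance of a target. Its only unfolding in $\mathbb P_1$ produces $G$ and the targets, and $s$ never reappears. So the condition is equivalent to $G\vdash_{\mathbb P}\bar T$.

The reduction preserves the maximal arity and the Horn property, and $\mathbb P_2$ does not depend on $G$. Theorems 4.5, 5.3 and 5.4 now apply. ∎

For plain Horn programs, logical equivalence is thus undecidable, while both $\mathcal C$-equivalence and $\mathcal S$-equivalence are decidable. The gap at arity zero is also unconditional, since PSPACE is strictly contained in 2EXPTIME.

### 6.2 Witnesses and Safety Certificates

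In pure CHR, the state supplied by the completeness theorem can be chosen with as many user-defined atoms as the target, unless it is failed. No effective analogue of this holds for CHR$^\vee$.

**Corollary 6.2.** *Let $\mathbb P$ and $\bar T$ be as in Theorem 4.5.*

1. *No computable function of $G$ bounds the least number of members of a witness $\bar U$ in Theorem 2.3.*
2. *No sound system of effectively checkable certificates establishes all true statements $G\nvdash_{\mathbb P}\bar T$.*

*Proof.* (1) Up to renaming, there are finitely many instances of targets. A computable bound would leave finitely many candidates for $\bar U$. We could test each by Theorem 3.1, contradicting Theorem 4.5.

(2) The complement of a $\Sigma^0_1$-complete set is not recursively enumerable. ∎

In particular, safety proofs by phase semantics [Haemmerlé and Betz 2008] cannot capture all unprovable judgements of this program with any class of effectively checkable countermodels.

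### 6.3 Analytic Programs

Our witnesses contain many copies of the same state, so one might try to avoid the lower bounds by requiring *analyticness* [Betz and Frühwirth 2010, Sect. 5.4]. A configuration of disjunction-free states is *compact* if no member that is not failed entails another member. A program is *analytic* if all configurations reachable from disjunction-free states are compact.

This requirement excludes every real choice between alternatives. The following property holds for unrestricted CHR$^\vee$ over a consistent constraint theory $CT$.

**Property 6.3.** *Suppose that a program has a rule $H_1\setminus H_2\Leftrightarrow g\mid B_1\vee\dots\vee B_k$ with $k\geq2$ and disjunction-free $B_i$, such that $CT\models\exists(g\wedge B_1)$ and $CT\models\exists(g\wedge B_2)$. Then it is not analytic.*

*Proof.* Let primes denote a copy of the rule with disjoint variables. Start from
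$$\langle H_1\wedge H_2\wedge g\wedge H_1'\wedge H_2'\wedge g';\ \emptyset\rangle.$$
Apply the rule to the unprimed copy. In the first two resulting members, apply it to the primed copy. Among the members obtained are
$$H_1\wedge g\wedge B_1\wedge H_1'\wedge g'\wedge B_2'\quad\text{and}\quad H_1\wedge g\wedge B_2\wedge H_1'\wedge g'\wedge B_1'.$$
Neither is failed. All variables are local, and exchanging primed with unprimed variables turns one member into the other. So they entail each other, and the configuration is not compact. ∎

The proof also applies when $B_1$ and $B_2$ contradict each other. The sufficient criterion for analyticness in that Sect. 5.4 therefore does not hold as stated. None of our results uses it.

## 7. Related Work

Lincoln et al. [1992] proved propositional linear logic undecidable, and Kanovich [1995] treats the $(!,\oplus)$-Horn fragment in which propositional CHR$^\vee$ programs lie. The idea of performing a test in a side branch comes from this work. There, a decrement consumes a control atom together with a counter atom, which requires two heads. Theorem 5.3 shows that allowing only one head restores decidability for propositional programs without built-in constraints. Theorem 4.5 shows that binary predicates remove it again.

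The closest work in technique is that of Muscholl et al. [2006] on active context-free games. One player selects a letter of a word, the other rewrites it, and the first player wins on reaching a regular target language. These games are undecidable. Definition 2.4 is their analogue for multisets of atoms, and we borrow from them the idea of an alternative by which the opponent contests a move. Doumane et al. [2019] obtain related results for Kleene algebra with hypotheses that have a single letter on the left.

In those undecidability results, a regular target can inspect a whole word of unbounded length. In Sect. 4, the target is finite and sees at most three atoms, after the prover has erased whichever cells she likes. The five-phase protocol and the invariant of Lemma 4.4 take the place of the global inspection. To our knowledge, undecidability was not previously known for single-headed, function-free axioms with a finite target of this kind.

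Lasota [2009] and Courtois and Schmitz [2014] prove lower bounds for simulation games on communication-free nets, where a separate finite-state system takes part in the game. Lemma 5.2 is in the same spirit, but obtains all synchronisation from the targets.

On the operational side, Di Giusto et al. [2012] show that multiple heads add expressive power to CHR. Gabbrielli et al. [2010] decide the existence of a terminating computation for single-headed CHR over constants. Neither result concerns the linear-logic reading of disjunction.

Finally, plain rules read from left to right as classical implications are guarded formulas, and a configuration is a union of conjunctive queries. The corresponding entailment problem is decidable [Bárány et al. 2014]. The undecidable relation $\vdash_{\mathbb P}$ thus lies between two decidable ones: operational reachability and this classical consequence relation.

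## 8. Conclusion

We have measured the cost of passing from the operational semantics of CHR$^\vee$ to its linear-logic semantics, on programs whose atoms cannot communicate at run time.

Our first result is that provability and logical equivalence are undecidable for plain Horn programs with binary predicates, although reachability is in PSPACE. Consequently, the completeness theorem admits no computable bound on its witness, and proof search cannot be turned into a decision procedure for this class.

Our second result is that arity two is the exact threshold for plain programs. Below it, both problems are decidable. They are 2EXPTIME-complete at arity zero and $\mathbf F_{\omega\cdot2}$-hard at arity one.

Two questions remain open. One is whether the problems at arity one belong to $\mathbf F_{\omega\cdot2}$. The other is their exact complexity at arities zero and one for Horn programs, to which Lemma 5.2 does not apply.
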